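# On Efficient Variance Estimation in Nonparametric Regression under a One-Sided Derivative Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unified difference-based estimators of Dai, Tong and Zhu attain the mean squared error $n^{-1}\mathrm{var}(\varepsilon^2)+o(n^{-1})$ when the mean function is smooth. In this paper, we weaken their smoothness condition, find the best possible order of the remainder, and determine how large the signal may be before efficiency is lost. The design is equally spaced and the errors are i.i.d. with a bounded fourth moment. The $r$th derivative of the mean need only be bounded on one side and have a bounded $L^p$ norm, where $1\le p\le2$. For a monotone mean of range at most $L$, with $2\le L=o(n^{5/8})$ and any number of jumps, our estimator has a remainder $O(L^{8/9}n^{-14/9})$. This order is minimax, and uniform efficiency is possible if and only if $L=o(n^{5/8})$. In contrast, every fixed quadratic form in the data, whatever its difference sequence, requires $L=o(n^{1/4})$. We obtain the corresponding results for all $r$ and $p$, with tuning that uses the order of $L$. The endpoint $p=2$ recovers the rate of Hall and Marron.

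*Key words and phrases:* Difference-based estimator, isotonic regression, ordinary difference sequence, residual variance, second-order minimax risk, signal-to-noise ratio.

## 1. INTRODUCTION

Suppose that the data follow the regression model
$$Y_i=g(i/n)+\varepsilon_i,\qquad i=1,\dots,n,$$
in which $g$ is unknown and the errors are i.i.d. with mean zero, variance $\sigma^2$ and a finite fourth moment. If $g$ were known, the average squared error would estimate $\sigma^2$ with mean squared error (MSE) $n^{-1}\mathrm{var}(\varepsilon^2)$. We call an estimator efficient if
$$\mathrm{MSE}(\hat\sigma^2)=n^{-1}\mathrm{var}(\varepsilon^2)+o(n^{-1}).\tag{1}$$

One way to achieve (1) is to use the residuals from a smooth fit. When $g$ has $r$ bounded derivatives, Hall and Marron (1990) obtained (1) with a remainder of order $n^{-2+2/(4r+1)}$, and showed that this order is optimal.

A second way is to remove the trend by differencing. The fixed-order estimators of Rice (1984) and Hall, Kay and Titterington (1990) are not efficient. Tong and Wang (2005) achieved (1) by regressing lagged Rice estimators on the squared lag. When $g''$ is bounded, their optimized remainder has order $n^{-3/2}$; see also Tong, Ma and Wang (2013). Dai, Tong and Zhu (2017) extended the regression method to all difference sequences. Their main result is that these unified estimators satisfy (1) for smooth $g$. They recommended the ordinary sequence
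$$d_j=(-1)^j\binom{2r}{r}^{-1/2}\binom rj,\qquad j=0,\dots,r,\tag{2}$$
including when the signal-to-noise ratio is large. Further difference-based constructions are given by Wang and Yu (2017) and Dai, Tong and Tong (2022). Minimax rates over Hölder classes are studied by Wang et al. (2008) for fixed designs, and by Aronow and Lopatto (2026) and Dobriban et al. (2026) for random designs.

Less is known when the derivative is unbounded. Müller and Stadtmüller (1999) and Hao, Niu and Xiao (2021) treated separated jumps with quadratic estimators. Meyer and Woodroofe (2000) proved asymptotic normality of the maximum likelihood estimator of $\sigma^2$ for a shape-restricted mean and normal errors. For the related problem of estimating a quadratic functional, Cai and Low (2005) showed that quadratic rules can be suboptimal on Besov balls with $p<2$. To our knowledge, neither the optimal remainder in (1) nor the largest signal compatible with (1) has been published, even for a monotone mean.

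To address both questions, fix an integer $r\ge1$ and $p\in[1,2]$. Write $g_i=g(i/n)$ and $\Delta g_i=g_{i+1}-g_i$, and identify $g$ with $(g_1,\dots,g_n)^T$. Define
$$\mathcal U(L)=\Big\{g:\ \frac1n\sum_{i=1}^{n-r}|n^r\Delta^rg_i|^p\le L^p\Big\},\qquad
\mathcal G(L)=\{g\in\mathcal U(L):\ n^r\Delta^rg_i\ge-L\text{ for all }i\}.$$
By Jensen's inequality, $\mathcal G(L)$ contains every $g$ with $g^{(r)}\ge-L$ and $\int_0^1|g^{(r)}|^p\le L^p$. In particular, it contains every $g$ with $|g^{(r)}|\le L$. For $r=p=1$, it contains all nondecreasing functions of range at most $L$. For $r=2$ and $p=1$, it contains all convex functions whose slope varies by at most $L$. An upper bound on the derivative is handled by changing the sign of the data. Since the noise level is bounded throughout, $L$ plays the role of the signal-to-noise ratio.

For $1\le L\le n^r$, put
$$q=2r+p-1,\qquad \gamma=\frac{2q}{(2r+1)(2q-1)},\qquad K=(nL^2)^\gamma .\tag{3}$$
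Note that $\gamma\le4/9$. For errors with a bounded fourth moment, our contributions are as follows.

(i) When $K=o(n)$, an estimator tuned to the order of $L$ satisfies (1) uniformly on $\mathcal G(L)$, with remainder $O(K/n^2)$. No estimator has a worst-case remainder of smaller order.

(ii) Uniform efficiency is possible if and only if $L=o(n^{r-(2r+1)/(4q)})$. Beyond this threshold, we find the minimax risk up to logarithmic factors.

(iii) For $p<2$, neither the remainder nor the threshold can be reached by a fixed quadratic form. Nor can any estimator reach them if the one-sided bound is dropped.

At $p=2$ our remainder is that of Hall and Marron (1990), so the new rates are those with $p<2$.

Section 2 constructs the estimators and gives their risks. Section 3 gives the lower bounds and the comparison with existing methods, and Section 4 concludes. The proofs are in the supplementary sections that follow the conclusion.

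## 2. A SCREENING FRAMEWORK FOR VARIANCE ESTIMATION

### 2.1 Methodology

A long-lag ordinary difference of $g$ is, up to sign, a nonnegative combination of the differences $\Delta^rg_i$. Under a one-sided bound, these terms can cancel only to a limited extent. One long-lag statistic therefore controls the roughness of $g$ at all finer scales nearby. We compute such statistics from the even observations to weight the short-range contrasts of the odd observations, and conversely.

This kind of sample splitting is used by Schick (1986) and, for variance estimation, by Fan, Guo and Hao (2012). Level-dependent thresholds appear in Cai and Low (2005). Shape restrictions are used to bound local variation from the data in Dümbgen (2003).

Let $N=(nL^2)^{1/(2r+1)}$. Let $\ell$ and $M$ be the largest powers of two not exceeding $n/N$ and $K/N$, respectively.

A *cell of length $s$* is a nonempty set $J=\{a+1,\dots,a+s\}\cap\{1,\dots,n\}$ with $a$ a multiple of $s$. It is *interior* if
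$$J^*=\{a-2s+1,\dots,a+(3r-1)s\}\subset\{1,\dots,n\}.$$
At most $3r+2$ cells of each length are not interior. For an interior cell of even length $s$ and a parity $\iota\in\{0,1\}$, use the sequence (2) to define
$$T_{J,\iota}=\Big(\frac2s\Big)^{1/2}\sum_{i\in J,\ i\not\equiv\iota\ (\mathrm{mod}\ 2)}\ \sum_{j=0}^rd_jY_{i-2s+3sj}.\tag{4}$$
This statistic uses no observation of parity $\iota$. Its coefficients sum to zero and their squares sum to one.

Next, consider the vectors that vanish off parity $\iota$ and that agree, on the points of parity $\iota$ in each cell of length $m$, with a polynomial of degree less than $r$. Let $P_{m,\iota}$ be the orthogonal projection onto these vectors. Suppose that $K\le n$, so that $M\le\ell$. For a cell $J$ of length $s\in\{2M,4M,\dots,\ell\}$, let $1_J$ be the coordinate projection onto $J$, and put
$$Q_{J,\iota}=1_J\,(P_{s/(2M),\iota}-P_{s/M,\iota}).$$
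These are discrete versions of the multiwavelet projections of Alpert (1993). They are mutually orthogonal, annihilate constants, and have rank at most $2rM$. Their sum over all $s$, $J$ and $\iota$ is $I-P_{\ell/M,0}-P_{\ell/M,1}$.

With $t_s=(\ell/s)^{1/3}$, set $w_{J,\iota}=\{1+(T_{J,\iota}/t_s)^4\}^{-1}$ for interior cells and $w_{J,\iota}=0$ otherwise. The *screened estimator* is
$$\hat\sigma^2_L=\frac{Y^TDY}{\max\{\mathrm{tr}(D),\,n/2\}},\qquad D=\sum_{s,J,\iota}w_{J,\iota}Q_{J,\iota}.\tag{5}$$
It is always nonnegative. The weights are smooth so that we can control their correlation with $\sum\varepsilon_i^2$ when the errors are skewed.

### 2.2 Screened Estimators

**Theorem 1.** *Let $A\ge1$. There are positive constants $c_0\le 1$, $C$ and $n_0$, depending only on $r,p,A$, with the following property. If $n\ge n_0$, $L\ge1$, $K\le c_0n$, $g\in\mathcal G(AL)$ and $E\varepsilon^4\le A^4$, then*
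$$\big|\mathrm{MSE}(\hat\sigma_L^2)-n^{-1}\mathrm{var}(\varepsilon^2)\big|\le CK/n^2 .$$

The estimator does not use $A$. For a fixed mean function in one of these classes and a fixed error law, we may therefore take $L=1$. The remainder is then $O(n^{-2+\gamma})$, which is at most $O(n^{-14/9})$. This is smaller than the order $n^{-3/2}$ of the linear regression method, although $g$ may now be discontinuous.

For very large signals we use a simpler rule. Among the $k$ interior cells of length $4r\ell$, keep the $\lfloor k/2\rfloor$ with the smallest $|T_{J,1}|$, breaking ties by position. Let $\check\sigma_L^2$ be the average of $(\sum_jd_jY_{i+2j})^2$ over the odd $i$ for which $i$ and $i+2r$ lie in the same kept cell.

**Theorem 2.** *Let $A\ge1$, $1\le L\le n^r$, $g\in\mathcal G(AL)$ and $E\varepsilon^4\le A^4$. With $C$ and $n_0$ depending only on $r,p,A$, we have for $n\ge n_0$*
$$\mathrm{MSE}(\check\sigma_L^2)\le Cn^{-1}\{1+(K/n)^{2q-1}\}.$$

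For a monotone mean, the tuning parameter can be chosen from the data. Set aside the first and the last $\lceil n^{1/3}\rceil$ observations, and let $n'$ be the number that remain. Let $\hat L$ be one plus the absolute difference between the medians of the two end groups, truncated above at $(n')^{5/8}$. Let $\tilde\sigma^2$ be the estimator (5) computed from the remaining observations, with $r=p=1$ and $L=\hat L$.

**Corollary 1.** *Let $A\ge1$ and $E\varepsilon^4\le A^4$. There are positive $c,C,n_0$, depending only on $A$, such that*
$$\mathrm{MSE}(\tilde\sigma^2)\le n^{-1}\mathrm{var}(\varepsilon^2)+CL^{8/9}n^{-14/9}$$
*whenever $n\ge n_0$, $1\le L\le cn^{5/8}$, and $g$ is monotone with range at most $L$.*

## 3. OPTIMALITY OF THE SCREENED ESTIMATORS

For a class $\mathcal C$ of mean functions, define the excess risk
$$\mathcal E(\hat\sigma^2,\mathcal C)=\sup\{\mathrm{MSE}(\hat\sigma^2)-n^{-1}\mathrm{var}(\varepsilon^2)\}.$$
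The supremum is over $g\in\mathcal C$ and all centered error laws with $E\varepsilon^4\le3$. Throughout this section, $1\le L\le n^r$ and $n\ge n_0$, and the positive constants $c,C,n_0$ depend only on $r$ and $p$.

### 3.1 Minimax Risk

**Theorem 3.** *Every estimator satisfies*

(i) $\mathcal E(\hat\sigma^2,\mathcal G(L))\ge c\min(K,n)/n^2$, *even if only normal errors are allowed;*

(ii) $\mathcal E(\hat\sigma^2,\mathcal G(L))\ge cn^{-1}(K/n)^{2q-1}(\log n)^{-14}$.

Using Theorem 1 when $K\le c_0n$ and Theorem 2 otherwise, we obtain our main conclusion.

**Corollary 2.** *Let $\mathcal E^*=\inf_{\hat\sigma^2}\mathcal E(\hat\sigma^2,\mathcal G(L))$. If $K\le n$, then*
$$cK/n^2\le\mathcal E^*\le CK/n^2.$$
*If $K>n$, then $\mathcal E^*$ has order $n^{-1}(K/n)^{2q-1}$ up to a factor $(\log n)^{14}$. For a sequence $L=L_n$,*
$$\mathcal E^*=o(n^{-1})\quad\text{if and only if}\quad L=o\big(n^{\,r-(2r+1)/(4q)}\big).$$

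For $L\ge2$, Corollary 2 also holds for the shape-restricted subclass $\{g\in\mathcal G(L):\Delta^rg\ge0\}$. Indeed, adding the known polynomial $(L/2)x^r/r!$ maps $\mathcal G(L/2)$ into this subclass, and halving $L$ changes the bounds only by constants. In isotonic regression the threshold is thus $n^{5/8}$. For $n^{5/8}\le L\le n$, the minimax MSE is $(L/n)^{8/3}$ up to logarithmic factors.

### 3.2 Comparison with Other Estimators

With nonrandom tuning parameters, the classical difference-based estimators, the unified estimators, and the residual-based estimators from linear smoothers are all fixed quadratic forms in $Y$. Define $\gamma_Q$ and $\gamma_U$ by
$$1/\gamma_Q=2r+3/2-2/p,\qquad 1/\gamma_U=2r+1-1/p.$$

**Theorem 4.** (i) *For every nonrandom symmetric matrix $D$,*
$$\mathcal E(Y^TDY,\mathcal G(L))\ge cn^{-2}\min\{(nL^2)^{\gamma_Q},n\}.$$
*This holds even under the restriction $\Delta^rg\ge0$.*

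(ii) *For every estimator,*
$$\mathcal E(\hat\sigma^2,\mathcal U(L))\ge cn^{-2}\min\{(nL^2)^{\gamma_U},n\}.$$

Since $1/\gamma=2r+1-(2r+1)/(2q)$, we have $\gamma<\gamma_U<\gamma_Q$ for $p<2$. The three exponents coincide at $p=2$. For $p<2$, part (i) shows that no fixed choice of difference sequence, order and bandwidth matches Theorem 1. Part (ii) shows that Theorem 1 cannot be deduced from any result for the symmetric ball $\mathcal U(L)$. Table 1 displays two cases.

TABLE 1. *Order of the excess risk for fixed $L$, and the condition on $L$ for uniform efficiency, when $p=1$. The first two rows give lower bounds and necessary conditions. The last row is exact.*

| Estimators and class | $r=1$: excess | $r=1$: $L$ | $r=2$: excess | $r=2$: $L$ |
|---|---|---|---|---|
| Quadratic forms on $\mathcal G(L)$ | $n^{-4/3}$ | $o(n^{1/4})$ | $n^{-12/7}$ | $o(n^{5/4})$ |
| All estimators on $\mathcal U(L)$ | $n^{-3/2}$ | $o(n^{1/2})$ | $n^{-7/4}$ | $o(n^{3/2})$ |
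| Screened estimator on $\mathcal G(L)$ | $n^{-14/9}$ | $o(n^{5/8})$ | $n^{-62/35}$ | $o(n^{27/16})$ |

## 4. CONCLUSION

We have shown that the efficiency property of the unified estimators can be achieved when the $r$th derivative is bounded on one side and in $L^p$. We have also found the exact order of the remainder and of the largest admissible signal. The ordinary difference sequence keeps a central role, because its long-lag version reveals where short-range contrasts are biased.

Several questions remain open. Our constants are not sharp, and there is a logarithmic gap beyond the efficiency threshold. We have given a data-driven choice of $L$ only for monotone means. Finally, the weights in (5) depend on the unit of measurement, and we have not studied finite-sample performance.

## SUPPLEMENTARY MATERIAL

Below, $c$ and $C$ are positive constants that depend only on $r,p,A$ and may change from line to line, and $n$ is large. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $\ell_p$ norm. Put $\lambda=Ln^{-r}$. We often use
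$$\lambda=(N/n)^{r+1/2},\quad \lambda\ell^{r+1/2}\le1,\quad n/\ell<2N,\quad (K/N)^{2q}=K,\quad N\ge n^{1/(2r+1)}.$$

### S1. Two Lemmas

Assume that $g\in\mathcal G(AL)$ and $E\varepsilon^4\le A^4$. Let $u_i=\Delta^rg_i$ for $i\le n-r$, and $u_i=0$ otherwise. We suppress the parity and write $T_J=\tau_J+\xi_J$, where $\tau_J=ET_J$. Then $E\xi_J^4\le3A^4$. For a cell of length $s$, put
$$\theta_J=s^{r-1/2}\sum_{i\in J}|u_i|,\qquad \eta_J=s^{p(r+1/2)-1}\sum_{i\in J}|u_i|^p .$$

**Lemma 1.** *Let $s\le4r\ell$ be even, and let $J$ range over the interior cells of length $s$. Then*

(a) $\theta_J\le C(1+|\tau_J|)$;

(b) $\sum_J(\eta_J+|\tau_J|^p)\le CN(s/\ell)^{1/2}$;

(c) $\|Q_Jg\|^2\le CM^{1-q}\eta_J(1+|\tau_J|)$ *whenever $Q_J$ is defined.*

*Proof.* The $r$th difference of $g$ with lag $3s$ at $i$ equals $\sum_l\mu_lu_{i+l}$. Here $\mu_l$ counts the $r$-tuples in $\{0,\dots,3s-1\}^r$ with sum $l$. Thus $0\le\mu_l\le(3s)^{r-1}$, and $\mu_l=\binom{l+r-1}{r-1}\ge cs^{r-1}$ for $s<l<3s$. It follows from (4) that
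$$(-1)^r\tau_J=\sum_{i\in J^*}b_iu_i,\qquad 0\le b_i\le Cs^{r-1/2},\qquad b_i\ge cs^{r-1/2}\ \text{ for }i\in J.$$
The one-sided bound gives $|u_i|\le u_i+2A\lambda$. Hence
$$c\theta_J\le\sum b_i|u_i|\le|\tau_J|+C\lambda s^{r+1/2}\le|\tau_J|+C,$$
which proves (a).

By Hölder's inequality, $|\tau_J|^p\le Cs^{p(r+1/2)-1}\sum_{i\in J^*}|u_i|^p$. Each index lies in at most $3r+1$ sets $J^*$. The sum in (b) is therefore at most
$$Cs^{p(r+1/2)-1}n\lambda^p\le CN(s/\ell)^{p(r+1/2)-1}.$$
The last exponent is at least $1/2$, which proves (b).

For (c), split $J$ into cells $B$ of length $m=s/M$, and let $a_B=\sum_{i\in B}|u_i|$. The discrete Taylor formula is
$$g_{i+k}=\sum_{j<r}\binom kj\Delta^jg_i+\sum_{l=0}^{k-r}\binom{k-l-1}{r-1}u_{i+l}.$$
It shows that, on $B$, $g$ is within $m^{r-1}a_B$ of a polynomial of degree less than $r$. Since $a_B^p\le m^{p-1}\sum_{i\in B}|u_i|^p$, we obtain
$$\|Q_Jg\|^2\le m^{2r-1}\sum_Ba_B^2\le m^{q-1}\Big(\sum_{i\in J}|u_i|\Big)^{2-p}\sum_{i\in J}|u_i|^p=M^{1-q}\theta_J^{2-p}\eta_J .$$
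Now apply (a) and $0\le2-p\le1$. ∎

**Lemma 2.** *Let $\xi=\sum a_i\varepsilon_i$ with $\sum a_i=0$ and $\sum a_i^2=1$. Let $F$ be twice continuously differentiable, with $|F^{(k)}(x)|\le1+|x|$ for $k=0,1,2$. Then*
$$\Big|E\Big\{F(\xi)\sum_{i=1}^n(\varepsilon_i^2-\sigma^2)\Big\}\Big|\le C.$$

*Proof.* We have $|F'(x+h)-F'(x)|\le C|h|(1+|x|)$. This follows from the bound on $F''$ when $|h|\le1$, and from the bound on $F'$ when $|h|>1$. Integration gives
$$|F(x+h)-F(x)-hF'(x)|\le Ch^2(1+|x|).$$
Take $h=a_i\varepsilon_i$ and $x=\xi-h$, which are independent. Then
$$E\{(\varepsilon_i^2-\sigma^2)F(\xi)\}=a_iE(\varepsilon^3)\,EF'(\xi-a_i\varepsilon_i)+O(a_i^2)=a_iE(\varepsilon^3)\,EF'(\xi)+O(a_i^2).$$
The leading terms cancel when we sum over $i$. ∎

### S2. Proof of Theorem 1

*Degrees of freedom.* Let $\nu=n-\mathrm{tr}(D)$ and $W=\sum_{s,J,\iota}(1-w_{J,\iota})$. Then
$$0\le\nu\le2r\lceil nM/\ell\rceil+2rMW\le CK+2rMW.$$
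For an interior cell,
$$1-w_J\le\min\{1,(T_J/t_s)^4\}\le8|\tau_J|^p+8\xi_J^4/t_s^4.$$
By Lemma 1(b),
$$EW\le C\log n+C\sum_s\{N(s/\ell)^{1/2}+(n/s)(s/\ell)^{4/3}\}\le CN.$$

For each $s$ and $\iota$, the interior cells fall into $3r+1$ groups, within each of which the weights are independent. A sum $X$ of independent variables in $[0,1]$ satisfies $Ee^X\le e^{2EX}$, and hence $P(X>2EX+3\log n)\le n^{-3}$. There are $O(\log n)$ groups in all, and $\log^2n\le CN$. Since $MN\le K$, a constant $C_1\ge1$ exists such that
$$E\nu\le C_1K,\qquad P(\nu>C_1K)\le n^{-2}.\tag{6}$$
Changing one error affects $O(\log n)$ weights, and so changes $\nu$ by at most $CM\log n$. By enlarging $C_1$, we may assume that this is at most $C_1K$.

*The numerator.* Put $D_\iota=\sum_{s,J}w_{J,\iota}Q_{J,\iota}$ and $\Gamma_\iota=P_{1,\iota}-D_\iota$. Both matrices have eigenvalues in $[0,1]$, and $\mathrm{tr}(\Gamma_0)+\mathrm{tr}(\Gamma_1)=\nu$. Write
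$$Z=Y^TDY-\sigma^2\mathrm{tr}(D)=Z_1+Z_2+R_0+R_1,$$
where
$$Z_1=\sum_i(\varepsilon_i^2-\sigma^2),\qquad Z_2=g^TDg,\qquad R_\iota=2g^TD_\iota\varepsilon-\varepsilon^T\Gamma_\iota\varepsilon+\sigma^2\mathrm{tr}(\Gamma_\iota).$$

We first treat $Z_2$. Let $w(y)=(1+y^4)^{-1}$. Then $(1+|y|)|w^{(k)}(y)|\le C$ for $k\le2$. Also, with $y=(\tau_J+x)/t_s$, we have $1+|\tau_J|\le t_s(1+|x|)(1+|y|)$. For a small constant $c$, the function
$$F_J(x)=c\,t_s^{-1}(1+|\tau_J|)\,w\{(\tau_J+x)/t_s\}$$
therefore satisfies the conditions of Lemma 2.

By Lemma 1(c), $Z_2=\sum\alpha_JF_J(\xi_J)$, where the sum is over interior cells and both parities. The coefficients are nonrandom and satisfy $0\le\alpha_J\le CM^{1-q}t_s\eta_J$. By Lemma 1(b) and $N=(K/N)^{2q-1}$,
$$\sum\alpha_J\le CM^{1-q}N\sum_s(s/\ell)^{1/6}\le C(K/N)^q=CK^{1/2}.$$
Minkowski's inequality and Lemma 2 now give
$$EZ_2^2\le CK,\qquad |E(Z_1Z_2)|\le CK^{1/2}.$$

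To treat $R_\iota$, condition on the errors of the other parity. Then $D_\iota$ and $\Gamma_\iota$ are fixed, and $R_\iota$ has mean zero. Its conditional second moment is at most
$$C\{g^TD_\iota^2g+\mathrm{tr}(\Gamma_\iota^2)\}\le C\{g^TD_\iota g+\mathrm{tr}(\Gamma_\iota)\}.$$
Since $D_\iota\mathbf 1=0$, the conditional mean of $Z_1R_\iota$ is
$$2E(\varepsilon^3)\,g^TD_\iota\mathbf 1-\mathrm{var}(\varepsilon^2)\mathrm{tr}(\Gamma_\iota)=-\mathrm{var}(\varepsilon^2)\mathrm{tr}(\Gamma_\iota).$$
Hence $ER_\iota^2+|E(Z_1R_\iota)|\le CK$, by (6) and the bound on $Z_2$. Altogether,
$$EZ^2=n\,\mathrm{var}(\varepsilon^2)+O(K),\qquad E(Z-Z_1)^2\le CK.\tag{7}$$

*The denominator.* Take $c_0=1/(4C_1)$ and $\Omega=\{\nu\le2C_1K\}$. On $\Omega$ we have $\mathrm{tr}(D)\ge n/2$, so that
$$(\hat\sigma_L^2-\sigma^2)^2=Z^2/(n-\nu)^2=n^{-2}Z^2\{1+O(K/n)\}.$$
Outside $\Omega$, we have $|\hat\sigma_L^2-\sigma^2|\le2|Z|/n+\sigma^2$.

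Let $\nu^{(i)}$ be the value of $\nu$ when $\varepsilon_i$ is replaced by an independent copy. Then $\Omega^c\subset\{\nu^{(i)}>C_1K\}$, and the latter event is independent of $\varepsilon_i$. By the Cauchy–Schwarz inequality and (6),
$$E(Z_1^21_{\Omega^c})\le n\sum_i\mathrm{var}(\varepsilon^2)P(\nu^{(i)}>C_1K)\le C.$$
Thus $E(Z^21_{\Omega^c})\le CK$ by (7). Together with (7) and $P(\Omega^c)\le n^{-2}$, this proves the theorem. ∎

### S3. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $s=4r\ell$. For large $n$, we have $k\ge n/(2s)\ge cN$. Each kept cell supplies $s/2-r\ge s/4$ differences, and each observation enters at most $r+1$ of them.

Given the even observations, $\check\sigma_L^2$ is therefore a fixed quadratic form $Y^TDY$ in the odd observations. Its matrix has trace one and eigenvalues in $[0,C/n]$. With $b=g^TDg$, the conditional MSE is at most $b^2+C(1+b)/n\le C(b^2+1/n)$. Moreover,
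$$b\le\frac Cn\sum_{J\text{ kept}}\sum_{i\in J}u_i^2\le\frac Cn\,s^{1-q}\sum_{J\text{ kept}}\theta_J^{2-p}\eta_J .$$

Let $\bar T$ be the average of $|T_J|$ over the interior cells. Every kept cell has $|T_J|\le2\bar T$, so Lemma 1(a) gives $\theta_J^{2-p}\le C(1+\bar T+|\xi_J|)$. Also $E\bar T^2\le C$, by Lemma 1(b) and $|\tau_J|\le1+|\tau_J|^p$. Minkowski's inequality and Lemma 1(b) yield
$$(Eb^2)^{1/2}\le Cn^{-1}s^{1-q}N\le C(N/n)^q.$$
Finally, $(N/n)^{2q}=n^{-1}(K/n)^{2q-1}$. ∎

*Proof of Corollary 1.* The estimator is unchanged when $Y$ is replaced by $-Y$, so let $g$ be nondecreasing. Consider the event that more than half of the errors in each end group lie in $[-2A,2A]$. Since $P(|\varepsilon|>2A)\le1/16$, Hoeffding's inequality shows that it fails with probability at most $2\exp(-cn^{1/3})$.

On this event, each median is within $2A$ of the interval spanned by $g$ on its group. Hence $\hat L\le L+1+4A$, the truncation is inactive, and the range of $g$ on the remaining points is at most $4A\hat L$. Apply Theorem 1 conditionally on the end groups, with $4A$ in place of $A$. Since $1/n'-1/n\le Cn^{-5/3}$, the conditional MSE satisfies the stated bound.

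Outside the event, the conditional MSE is at most $CL^4$. This is because $0\le\tilde\sigma^2\le(2/n')\sum(Y_i-g_1)^2$, where the sum is over the remaining points. This contribution is negligible. ∎

### S4. Proof of Theorem 3

The idea is to place a steep increase of $g^{(r-1)}$ at a location that the data cannot identify. At that location, a bump of either sign is compatible with the one-sided bound, and such bumps imitate noise.

In this section a *block* is a set $\{km+1,\dots,(k+1)m\}$, and $\chi$ is the indicator of $\{1,\dots,m\}$. Sequences are defined on $\mathbb Z$ and are restricted to $\{1,\dots,n\}$ when used as means.

**Lemma 3.** (a) *For all integers $m,H\ge1$, there is a sequence $f$ that is a polynomial of degree at most $r$ on each block and has the following properties. Both $f$ and $\Delta^rf$ are supported in $\{1,\dots,(rH+1)m\}$, and*
$$|\Delta^rf-\chi|\le2^r/H,\qquad\|\Delta^rf\|_p\le2^rm^{1/p},\qquad\|f\|\le m(Hm)^{r-1/2}.$$

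(b) *There are $m_0,C_0\ge1$, depending only on $r$, such that for each $m\ge m_0$ some unit vector $\phi$ supported in $\{1,\dots,m\}$ is orthogonal to all polynomials of degree at most $r$ and satisfies $|\Delta^r\phi|\le C_0m^{-r-1/2}\chi$.*

*Proof.* (a) Define the convolution operators
$$(Ux)_i=\frac1H\sum_{k=1}^Hx_{i-km},\qquad(Vx)_i=\frac1H\sum_{k=1}^H\sum_{l=1}^{km}x_{i-l}.$$
Then $\Delta V=I-U$. Take $f=V^r\chi$, so that $\Delta^rf=(I-U)^r\chi$ is constant on blocks. The operator $U$ is a contraction in $\ell_p$ and $\ell_\infty$, and $0\le U\chi\le1/H$. This gives the first two bounds. The kernel $v$ of $V$ takes values in $[0,1]$ and is supported in $\{1,\dots,Hm\}$. This gives the supports, and Young's inequality gives $\|f\|\le m\|v\|_1^{r-1}\|v\|\le m(Hm)^{r-1/2}$.

(b) Fix a nonzero smooth function $\Phi$ supported in $(1/3,2/3)$, and normalize the sequence $m^{r+1}\Delta^{r+1}\Phi(i/m)$. Orthogonality follows by summation by parts. Before normalization, the squared norm is asymptotic to $m\int(\Phi^{(r+1)})^2$. The $r$th difference is $O(m^{-r})$, and for large $m$ it is supported in $\{1,\dots,m\}$. ∎

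The next lemma uses the van Trees argument (Gill and Levit, 1995). For Bayesian lower bounds on second-order risks, see also Golubev and Härdle (2000).

**Lemma 4.** *There are absolute constants $\epsilon_0\in(0,1/2]$ and $C_2$ with the following property. Suppose that $\{1,\dots,n\}$ contains $S$ disjoint segments. Let the $k$th segment support orthonormal vectors $\phi_{k1},\dots,\phi_{kG}$, and vectors $f_{k1},\dots,f_{kG}$ of norm at most $\epsilon_0$ that are orthogonal to all the $\phi_{kj}$. Suppose that $0<h\le\epsilon_0$, $Sh^4\ge C_2G$, and*
$$\sum_{k=1}^S(f_{kj_k}+z_k\phi_{kj_k})\in\mathcal C\qquad\text{for all }j_k\in\{1,\dots,G\}\text{ and }|z_k|\le h.$$
*Then $\mathcal E(\hat\sigma^2,\mathcal C)\ge SG/(8n^2)$ for every estimator, even if only normal errors are allowed.*

*Proof.* Put $\delta=h^2/G$. For $t\in[1-\delta,1]$, let the errors be $N(0,t)$, and put $v=G(1-t)\le h^2$. Draw the $j_k$ uniformly and draw $z_k=\pm v^{1/2}$ with equal probabilities, all independently. We bound the Fisher information $\mathcal I(t)$ of the resulting marginal law of $Y$. The constants in this proof are absolute.

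Consider one segment, of size $n_1$, and drop the index $k$. Split its data into the coordinates $y_j=\langle Y,\phi_j\rangle$ and the orthogonal component $x$. The information in $x$ is at most that in $x$ together with the selected index, which is $(n_1-G)/(2t^2)$.

Given $x$, the selected index has posterior probabilities
$$\pi_j=\frac{e^{\zeta_j}}{\sum_le^{\zeta_l}},\qquad\zeta_j=\frac{\langle x,f_j\rangle-\|f_j\|^2/2}{t}.$$
Given the selected index, $\zeta_j$ is normal with mean and variance $O(\epsilon_0^2)$. Hence $E(e^{\zeta_j}-1)^4\le C\epsilon_0^4$. Jensen's inequality gives $E(G^{-1}\sum_le^{\zeta_l})^{-4}\le C$. With a dot denoting $d/dt$, we also have $\sum_j|\dot\pi_j|\le4\sum_j\pi_j|\zeta_j|$. By the Cauchy–Schwarz inequality,
$$E(G\pi_j-1)^2\le C\epsilon_0^2,\qquad E\Big(\sum_j|\dot\pi_j|\Big)^2\le16\sum_jE(\pi_j\zeta_j^2)\le C.\tag{8}$$

Let $\varphi_t$ be the $N(0,tI_G)$ density. The conditional density of $y$ given $x$ is $\varphi_t\Pi$, where
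$$\Pi=\sum_j\pi_j\kappa_j,\qquad\kappa_j=e^{-v/(2t)}\cosh(v^{1/2}y_j/t)\ge e^{-1}.$$
As a function of $(v,t)\in[0,1]\times[1/2,1]$, $\kappa_j$ is smooth. Its partial derivatives of order at most two are bounded by $Ce^{C|y_j|}$. At $v=0$, we have $\kappa_j=1$ and $\partial_v\kappa_j=\psi_j$, where $\psi_j=(y_j^2-t)/(2t^2)$. Thus $\kappa_j-1$, $\partial_t\kappa_j$ and $\partial_v\kappa_j-\psi_j$ all have $L^4(\varphi_t)$ norm at most $Cv$. Since $\int\kappa_j\varphi_t=1$, both $\partial_v\kappa_j$ and $\psi_j$ have mean zero under $\varphi_t$.

Using $\dot v=-G$ and $\sum_j\dot\pi_j=0$, we find
$$\begin{aligned}\frac1{\varphi_t}\frac{d(\varphi_t\Pi)}{dt}={}&\sum_j(1-G\pi_j)\psi_j-\sum_jG\pi_j(\partial_v\kappa_j-\psi_j)+(\Pi-1)\sum_j\psi_j\\&+\sum_j\dot\pi_j(\kappa_j-1)+\sum_j\pi_j\partial_t\kappa_j .\end{aligned}$$
For fixed $x$, the first two sums have independent centered terms under $\varphi_t$. Also $\sum_j\psi_j$ has $L^4(\varphi_t)$ norm at most $CG^{1/2}$. Since $\Pi\ge e^{-1}$, the conditional information is at most
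$$C\sum_j(1-G\pi_j)^2+Cv^2\Big\{\sum_j(G\pi_j)^2+G+\Big(\sum_j|\dot\pi_j|\Big)^2\Big\}.$$
By (8), its expectation is at most $C\epsilon_0^2G$. We choose $\epsilon_0$ so that this is at most $G/4\le G/(4t^2)$. Adding over the segments and the unused observations gives
$$\mathcal I(t)\le(n-SG/2)/(2t^2).$$

Now give $t$ the prior density $\varpi(t)=(2/\delta)\sin^2\{\pi(1-t)/\delta\}$, and let $\mu=Et^2\ge1/4$. Write $p_t$ for the marginal density of $Y$, and put $\Psi=(\varpi p_t)^{-1}\,d(t^2\varpi p_t)/dt$. We may assume that the Bayes risk is finite. Integration by parts then gives $E\{(\hat\sigma^2-t)\Psi\}=\mu$. Since $\delta^{-2}\le SG/C_2$, for a large enough $C_2$ we have
$$E\Psi^2\le E\{t^4\mathcal I(t)\}+C\delta^{-2}\le\mu(n-SG/4)/2.$$
By the Cauchy–Schwarz inequality,
$$E(\hat\sigma^2-t)^2\ge\frac{2\mu}{n-SG/4}\ge\frac{2\mu}n+\frac{SG}{8n^2}.$$
The prior mean of $n^{-1}\mathrm{var}(\varepsilon^2)$ is $2\mu/n$, and the lemma follows. ∎

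*Proof of Theorem 3(i).* The classes increase with $L$, and $K\le n$ when $L=1$. We may therefore assume that $K\le n$. For a large constant $C_3\ge m_0$, set
$$m=\lceil C_3n/K\rceil,\quad H=\lfloor\ell/m\rfloor,\quad G=\lceil H^p\rceil,\quad S=\lfloor n/\{(r+1)Gm\}\rfloor .$$
The constants $c$ below do not depend on $C_3$. Since $K/N=N^{1/(2q-1)}\to\infty$, for large $n$ we have
$$\ell/2\le Hm\le\ell,\qquad H\le K/(C_3N)\le N^{1/3}.$$
In particular, $Gm\le2H\ell=o(n)$, and so $SG\ge cK/C_3$.

Let $\epsilon=\min(\epsilon_0,2^{-r-1})$, $a=\epsilon\lambda H$ and $h=am^{r+1/2}/C_0$. Take $S$ consecutive segments of $(r+1)G$ blocks each. Let $f_{kj}$ and $\phi_{kj}$ be the translates of $af$ and $\phi$ from Lemma 3 that start at the $j$th block of segment $k$, for $j\le G$.

These vectors and their $r$th differences are supported in that segment. The required orthogonality holds because $f$ is a polynomial of degree at most $r$ on each block. Both $\|af\|$ and $h$ are at most $\epsilon\lambda(Hm)^{r+1/2}\le\epsilon_0$. For $|z|\le h$,
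$$\Delta^r(af+z\phi)\ge-2^ra/H\ge-\lambda,\qquad\|\Delta^r(af+z\phi)\|_p^p\le(2^{r+1}a)^pm\le\lambda^pGm.$$
All the means in Lemma 4 therefore belong to $\mathcal G(L)$.

Finally, $h\ge cH^{1/2-r}$, so that
$$Sh^4/G=SG\,h^4/G^2\ge c(K/C_3)H^{-2q}\ge cC_3^{2q-1}.$$
This exceeds $C_2$ when $C_3$ is large enough, and Lemma 4 applies. ∎

The proof of (ii) uses priors with matching moments, as in Lepski, Nemirovski and Spokoiny (1999) and Wang et al. (2008). It also moves a sparse component between the mean and the noise, as in Comminges et al. (2021).

*Proof of Theorem 3(ii).* If $K\le n$, the claim follows from (i), so let $K>n$. Put $k=\lceil\log n\rceil$. For $\iota\in\{0,1\}$, let $\Lambda_\iota$ be the law of $\sin^2\{\pi(j+\iota/2)/k\}$, where $j$ is uniform on $\{0,\dots,k-1\}$. The two laws have the same moments of order less than $k$, because averaging over $k$ equally spaced angles is exact for trigonometric polynomials of degree less than $k$. Both laws are supported in $\{0\}\cup[k^{-2},1]$. Moreover, $\Lambda_0\{0\}=1/k$ and $\Lambda_1\{0\}=0$.

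For a small constant $\epsilon>0$, set
$$\rho=\ell^{-p},\qquad a=\epsilon\lambda\ell/k,\qquad h=2^{-r}k^{-2}a.$$
Use Lemma 3(a) with $m=r+1$ and $H=\ell$. Let $f_i$ be the translate of $af$ for which $\chi$ becomes the indicator $\chi_i$ of $\{i-r,\dots,i\}$. Then $\|f_i\|\le C\epsilon\le1/2$. The coordinate vector $e_i$ satisfies $|\Delta^re_i|\le2^r\chi_i$.

At each site $i\le n$, independently place $X_i\sim\mathrm{Poisson}(\rho)$ points. Under hypothesis $\iota$, give the points independent marks $y\sim\Lambda_\iota$. Let
$$Y=Z+\sum_{\text{points }(i,y)}(yf_i+he_i),$$
where $Z\sim N(0,I/2)$ is independent of the points.

Under hypothesis 1, take $Z$ as the error vector and the sum as $g$. Under hypothesis 0, let $X_i^0$ count the points at $i$ with mark zero, and take $\varepsilon_i=Z_i+h(X_i^0-\rho/k)$. The mean is then the sum over the points with positive marks, plus the constant $h\rho/k$. By Poisson thinning, these errors are i.i.d. and independent of $g$. Both error laws are centered and have $E\varepsilon^4\le3$ for small $\epsilon$. Their variances differ by
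$$\delta=h^2\rho/k\ge c(N/n)^qk^{-7}.$$

We next check that $g\in\mathcal G(L)$ with probability at least $0.9$. A point with a positive mark contributes two terms to $\Delta^rg$. The first is $ya\chi_i+h\Delta^re_i$, which lies between $0$ and $2a\chi_i$. The second is bounded by $2^r\epsilon\lambda/k$ and is supported in a window of length at most $C\ell$.

The number of these windows covering a given site is dominated by a Poisson variable of mean $C\ell\rho\le C$. By a Chernoff bound and a union bound, all these numbers are at most $Ck$ with probability $1-o(1)$. Also $EX_i^p\le EX_i^2\le2\rho$, so $\sum X_i^p\le40n\rho$ with probability at least $0.95$. On these two events,
$$\Delta^rg\ge-C\epsilon\lambda,\qquad\Big(\sum_{i\le n-r}|\Delta^rg_i|^p\Big)^{1/p}\le C\epsilon\lambda n^{1/p}+Ca(n\rho)^{1/p}\le C\epsilon\lambda n^{1/p}.$$
For small $\epsilon$, this gives $g\in\mathcal G(L)$.

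To compare the two laws of $Y$, condition on the $X_i$ and change the law of one mark at a time. Each change costs at most the total variation distance between the mixtures $p_\iota=\int N(\alpha y,1)\,d\Lambda_\iota(y)$, for some $\alpha\le\sqrt2\|f_i\|\le1$. With $\varphi$ the standard normal density, the Hermite expansion gives
$$\int\frac{(p_0-p_1)^2}{\varphi}=\sum_{j\ge k}\frac{\alpha^{2j}}{j!}\Big\{\int y^j\,d(\Lambda_0-\Lambda_1)\Big\}^2\le\frac2{k!}.$$
The expected number of points is at most $n$. The two laws of $Y$ are therefore within $n(k!)^{-1/2}=o(1)$ in total variation.

Consequently, under one of the hypotheses, $|\hat\sigma^2-\sigma^2|\ge\delta/2$ with probability at least $0.4$. With probability at least $0.3$, this event occurs together with $g\in\mathcal G(L)$. Thus $\mathcal E\ge c\delta^2-3/n$. Part (i) gives $\mathcal E\ge c/n$, and the two bounds together give $\mathcal E\ge c\delta^2$. This proves (ii). ∎

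### S5. Proof of Theorem 4

(i) Let $K'=\min\{(nL^2)^{\gamma_Q},n\}$, $m=\lceil m_0n/K'\rceil$ and $G=\lfloor n/m\rfloor\ge cK'$. Put $a=\lambda(n/m)^{1/p}/2$ and $h=am^{r+1/2}/C_0$. For $j\le G$, let $\phi_j$ be the translate of $\phi$ to block $j$. Choose $f_j$ with $\Delta^rf_j$ equal to $a$ on that block and to zero elsewhere.

The vectors $0$, $f_j$ and $f_j\pm h\phi_j$ belong to $\mathcal G(L)$ and have nonnegative $r$th differences. Moreover,
$$h^2=c\,nL^2(n/m)^{2/p-2r-1}\ge c(n/m)^{1/2},$$
so that $h^4\ge cG$.

Take standard normal errors, and write $x=\mathrm{tr}(D)$ and $D_j=\phi_j^TD\phi_j$. Let $b$ be the largest absolute bias over the vectors above. The choice $g=0$ gives $b\ge|x-1|$. The average of the biases at $f_j\pm h\phi_j$, minus the bias at $f_j$, equals $h^2D_j$. Hence $2b\ge h^2|D_j|$.

At every $g$, the variance is at least
$$2\,\mathrm{tr}(D^2)\ge\frac{2x^2}n+2\sum_j\Big(D_j-\frac xn\Big)^2.$$
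The largest MSE is therefore at least
$$\frac{(x-1)^2}2+\frac{2x^2}n+\sum_j\Big\{2\Big(D_j-\frac xn\Big)^2+cD_j^2\Big\}\ge\frac{(x-1)^2}2+\alpha x^2\ge\frac\alpha{1+2\alpha},$$
where $\alpha=2/n+c'G/n^2$ for a constant $c'>0$. The excess risk is thus at least $(c'G-C)/n^2$. Since $G\to\infty$, part (i) follows.

(ii) Let $K'=\min\{(nL^2)^{\gamma_U},n\}$ and $m=\lceil C_4n/K'\rceil$, where $C_4\ge m_0$. Put
$$x=n/m,\qquad G=\lfloor c_1x^{1/2}\rfloor,\qquad S=\lfloor x/G\rfloor.$$
Apply Lemma 4 to $S$ segments of $G$ blocks each. Take $f_{kj}=0$ and $h=\epsilon_0$, and let the $\phi_{kj}$ be the translates of $\phi$ to these blocks. A small $c_1$ ensures that $Sh^4\ge C_2G$.

Every resulting mean satisfies
$$n^{-1}\sum_i|\Delta^rg_i|^p\le G^{-1}(C_0m^{-r-1/2})^p.$$
The right side is at most $\lambda^p$ provided that $Cx^{2r+1-1/p}\le nL^2$. This holds for a large $C_4$, because $x\le K'/C_4$. The means thus belong to $\mathcal U(L)$. Since $SG\ge x/2\ge cK'$, the proof is complete. ∎
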